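# Log-Concave Priors and the Limits of Preferential Structures in Tracking Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The online tracking of a drifting linear function from iid inputs and Gaussian noise is considered. The learner knows the prior distribution of the target weight vector and knows that the target follows a first order autoregression. Performance is the excess mean square error in the worst case over such targets. It is shown that if the prior is log-concave then, in the limit of slow drift, no learning algorithm has less than $\sqrt3/2\approx0.866$ times the error of LMS with the best constant gain matrix. The constant is independent of the dimension and of the covariance. It cannot be raised above $\sqrt\pi/2\approx0.886$, and for sparse priors no such constant exists. The proof rests on a new inequality for the Hessian of the moment map of a log-concave distribution.

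**Keywords:** LMS algorithm, preferential structure, link functions, log-concave prior, moment map, minimax lower bound

## 1. Introduction

The LMS algorithm with a constant step size is the standard method for following a linear system whose weights change over time (Widrow et al., 1976). The Exponentiated Gradient (EG) algorithm of Kivinen and Warmuth (1997) showed that a nonlinear update can do much better when the weights are sparse. Mahony and Williamson (2001) proposed a general way of obtaining such gains. They convert a prior density on the weights into a Riemannian metric, called a *preferential structure*, and perform gradient descent in that metric. They suggest estimating the prior from the weights recorded in the operating environment, and Martin et al. (2002) developed this into practical adaptive filters. The comparison theorem of Mahony and Williamson concerns a single small step, and they leave the global analysis open.

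In this paper we bound what any use of the prior can achieve in a tracking problem. The target has the prior as its distribution at every time and reverts to its mean at a rate $\varepsilon$. With white inputs, noise variance $\sigma^2$ and prior covariance $\Sigma$, the best constant metric has excess error asymptotic to
$$D_*=\sigma\sqrt{2\varepsilon}\,\operatorname{tr}\Sigma^{1/2}\qquad(\varepsilon\to0).$$
For every log-concave prior we construct a target on which, under Gaussian noise, every learning algorithm has long-run excess error at least
$$\left(\tfrac{\sqrt3}{2}-o(1)\right)D_*. \tag{1}$$
The $o(1)$ term is explicit, and for isotropic priors it too is independent of the dimension. The bound covers every preferential structure, flat or curved, with any step size rule. It also covers the exact Bayesian filter.

In the worst case, therefore, knowing a log-concave prior completely is worth at most 0.63 dB more than knowing its covariance. This applies to the Gaussian and $\exp(\alpha)$ priors of Mahony and Williamson, and to the uniform distribution on any convex body. The bound is nearly attained, since a diagonal metric gains 0.52 dB for a product of exponential distributions.

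The value $D_*$ is classical for Gaussian targets (see Benveniste et al., 1990). For a given diffusion target, lower bounds on the filtering error go back to Zakai and Ziv (1972) and Bobrovsky and Zakai (1976), and small noise asymptotics to Picard (1986). Those results take the dynamics as given, whereas here they must be built from the prior. We use the balance between the supply and the dissipation of information (Mayer-Wolf and Zakai, 1984, Mitter and Newton, 2005). The target is the diffusion that Klartag (2014) associated with the moment map. Its diffusion matrix $H$ is the Stein kernel of Fathi (2019).

The closest estimates on $H$ that we know of are due to Chen and Klartag (2026) and Letwin (2026). For an isotropic prior on $\mathbb R^N$ they give $E\operatorname{tr}H^2\le2N$, and Hölder's inequality then gives $E\operatorname{tr}H^{1/2}\ge N/\sqrt2$. We prove $E\operatorname{tr}H^{1/2}\ge\frac{\sqrt3}{2}\operatorname{tr}\Sigma^{1/2}$ for smooth, compactly supported log-concave priors of arbitrary covariance. The idea of combining the differentiated Monge–Ampère equation with an entrywise Brascamp–Lieb inequality is taken from those two papers. A related use of a Poincaré inequality appears in Klartag and Kolesnikov (2015). The additional steps here are an estimate for the matrix square root and a fixed point choice of co-ordinates.

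Section 2 formulates the problem. Section 3 computes the error of link function algorithms, including LMS. The inequality for the moment map is proved in Section 4. Section 5 constructs the target, and Section 6 gives the lower bound. Section 7 treats exponential and sparse priors.

## 2. Problem Formulation

In this section the tracking problem and the measure of performance are defined.

The data are
$$y_k=\langle u_k,x_k\rangle+\eta_k,\qquad S_k=\{(x_1,y_1),\dots,(x_k,y_k)\},$$
where $u_k\in\mathbb R^N$ is the target. The inputs $x_k$ are iid with $R=E[x_kx_k^T]$ positive definite. The noise terms $\eta_k$ are iid Gaussian with mean zero and variance $\sigma^2>0$. The three sequences are independent.

The prior $\mu$ has mean $\bar u$ and positive definite covariance $\Sigma$. It is *log-concave* if it has a density $e^{-V}$ with $V:\mathbb R^N\to\mathbb R\cup\{\infty\}$ convex.

**Definition 1** *Let $0<\varepsilon<1$. A target sequence is* admissible *if every $u_k$ has distribution $\mu$ and*
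$$E[u_{k+1}-\bar u\mid u_1,\dots,u_k]=(1-\varepsilon)(u_k-\bar u). \tag{2}$$

This is the usual first order autoregressive model, with the innovations required only to be unpredictable. All admissible targets have the same mean and autocovariance. One example is the target that stays fixed with probability $1-\varepsilon$ and is otherwise drawn afresh from $\mu$.

A *learning algorithm* is any measurable, possibly randomized, rule that produces an estimate $w_k$ from $S_{k-1}$. Its excess error at time $k$ is $E\langle u_k-w_k,x_k\rangle^2$.

Replacing $u_k$ by $R^{1/2}u_k$ and $x_k$ by $R^{-1/2}x_k$ preserves log-concavity and admissibility. We therefore take $R=I$ throughout, so that the excess error is $E|u_k-w_k|^2$. For general $R$, read $R^{1/2}\Sigma R^{1/2}$ in place of $\Sigma$. Set
$$T=\operatorname{tr}\Sigma^{1/2},\qquad D_*=\sigma\sqrt{2\varepsilon}\,T,$$
and define the minimax error
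$$\mathcal R(\varepsilon)=\inf_{\text{algorithms}}\ \sup_{\text{admissible targets}}\ \limsup_{n\to\infty}\frac1n\sum_{k=1}^nE|u_k-w_k|^2 .$$
The question studied is: *how far below $D_*$ can knowledge of the prior bring $\mathcal R(\varepsilon)$?*

**Remark 2** *The best prediction of $y_k$ from $S_{k-1}$ and $x_k$ is $\langle E[u_k\mid S_{k-1}],x_k\rangle$. The lower bounds below therefore also hold for predictors that are nonlinear in $x_k$.*

Matrix inequalities refer to the positive semidefinite order, and $\|\cdot\|_F$ is the Frobenius norm.

## 3. Link Functions and the LMS Benchmark

In this section the error of a link function algorithm is computed. This supplies the benchmark $D_*$ and the upper bounds of Section 7. The argument is the standard Bregman divergence calculation (cf. Herbster and Warmuth, 2001).

Let $F:\mathbb R^N\to\mathbb R$ have a Lipschitz Hessian $G=\nabla^2F$ with $c^{-1}I\le G\le cI$ for some $c$. The link function algorithm for the metric $G$ is
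$$\nabla F(w_{k+1})=\nabla F(w_k)+s\,(y_k-\langle w_k,x_k\rangle)\,x_k, \tag{3}$$
started from a fixed $w_1$. To first order in $s$ this is the natural gradient step. With $u\sim\mu$, put
$$A=E\langle u-\bar u,\nabla F(u)\rangle,\qquad B=E\operatorname{tr}G(u)^{-1}.$$
Both quantities are positive and finite.

**Lemma 3** *Suppose that $E|x_k|^4<\infty$, and let $s=\gamma\sqrt\varepsilon$ for a fixed $\gamma>0$. The prior need not be log-concave. As $\varepsilon\to0$, every limit point of $\frac1n\sum_{k\le n}E|u_k-w_k|^2$ under (3) equals*
$$\sqrt\varepsilon\left(\frac A\gamma+\frac{\gamma\sigma^2B}{2}\right)\left(1+O(\varepsilon^{1/4})\right),$$
*uniformly over admissible targets. For the best $\gamma$ the leading term is $\sigma\sqrt{2\varepsilon AB}$.*

**Proof** Write $\theta_k=\nabla F(w_k)$, $\Delta_k=u_k-w_k$, $e_k=\eta_k+\langle\Delta_k,x_k\rangle$ and $d_k=E|\Delta_k|^2$. Each $d_k$ is finite by induction. Constants below do not depend on $k$, on $\varepsilon$ or on the admissible target.

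Let $F^*$ be the convex conjugate of $F$. The mean Bregman divergence
$$\beta_k=E\left[F(u_k)+F^*(\theta_k)-\langle u_k,\theta_k\rangle\right]$$
satisfies $0\le\beta_k\le cd_k/2$. Since $EF(u_k)$ does not depend on $k$, (2) gives
$$\beta_{k+1}-\beta_k=E\left[F^*(\theta_{k+1})-F^*(\theta_k)-\langle u_k,\theta_{k+1}-\theta_k\rangle\right]+\varepsilon E\langle u_k-\bar u,\theta_{k+1}\rangle .$$

By Taylor's formula the expression in square brackets equals
$$-se_k\langle\Delta_k,x_k\rangle+s^2e_k^2\int_0^1(1-t)\,x_k^T\nabla^2F^*(\theta_k+tse_kx_k)\,x_k\,dt .$$
The first term has mean $-sd_k$. The matrix in the second term is bounded, and it differs from $G(u_k)^{-1}$ by $O(|\Delta_k|+s|e_k||x_k|)$. The second term therefore differs from $\frac12s^2\eta_k^2\,x_k^TG(u_k)^{-1}x_k$ by
$$O\Big(s^2|x_k|^2\big(|e_k^2-\eta_k^2|+\eta_k^2|\Delta_k|+s\eta_k^2|e_k||x_k|\big)\Big).$$
Its mean is thus $\frac12s^2\sigma^2B+O(s^2(d_k+\sqrt{d_k}+s))$.

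The $L^2$ norm of $\theta_{k+1}-\nabla F(u_k)$ is $O(\sqrt{d_k}+s)$, so $E\langle u_k-\bar u,\theta_{k+1}\rangle=A+O(\sqrt{d_k}+s)$. Using $2\sqrt{d_k}\le\varepsilon^{1/4}+\varepsilon^{-1/4}d_k$ one obtains
$$\beta_{k+1}-\beta_k=-sd_k+\varepsilon A+\tfrac12s^2\sigma^2B+O(\varepsilon^{3/4}d_k+\varepsilon^{5/4}).$$
For small $\varepsilon$ this implies $\beta_{k+1}\le(1-s/c)\beta_k+O(\varepsilon)$, so $\beta_k$ is bounded. Averaging over $k$ and dividing by $s$ gives the result. ■

For a constant metric, (3) is LMS with gain matrix $sG^{-1}$. In this case $AB=\operatorname{tr}(G\Sigma)\operatorname{tr}G^{-1}\ge T^2$ by the Cauchy–Schwarz inequality, with equality at $G=\Sigma^{-1/2}$. The best such algorithm therefore has error $(1+o(1))D_*$ on every admissible target.

## 4. The Moment Map of a Log-Concave Prior

In this section the geometric inequality behind (1) is proved. By a translation we take $\bar u=0$ in Sections 4 to 6.

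Call a log-concave prior *regular* if it has density $e^{-V}$ on a bounded open convex set $K$, where $V$ is smooth and convex, and $V$ and its derivatives of all orders are bounded on $K$. The prior is assumed regular in this section and the next. The assumption is removed in Section 6.

### 4.1 Known Facts

We use three published results. The first two are taken from Klartag (2014), where the earlier work on existence and smoothness is credited. See also Cordero-Erausquin and Klartag (2015).

**(a)** (Klartag, 2014, Section 1 and Theorem 1.1.) There is a smooth convex $\psi:\mathbb R^N\to\mathbb R$, unique up to translation, such that $d\nu=e^{-\psi(z)}dz$ is a probability measure and $\nabla\psi$ carries $\nu$ to $\mu$. The function $\psi$ tends to infinity at infinity, and $\nabla\psi$ is a diffeomorphism onto $K$. The Hessian $H=\nabla^2\psi$ is positive definite and bounded, and
$$\log\det H=-\psi+V(\nabla\psi). \tag{4}$$

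**(b)** (Klartag, 2014, Section 4.) Define
$$Lf=\operatorname{tr}(H^{-1}\nabla^2f)-\langle\nabla V(\nabla\psi),\nabla f\rangle,\qquad\Gamma(f,g)=\langle H^{-1}\nabla f,\nabla g\rangle,$$
and write $\Gamma(f)=\Gamma(f,f)$. Then $\int gLf\,d\nu=-\int\Gamma(f,g)\,d\nu$ for smooth $f$ and $g$, one of which has compact support. The diffusion with generator $L$ does not explode, and it is reversible with stationary distribution $\nu$.

**(c)** (Brascamp and Lieb, 1976.) Every bounded smooth $f$ satisfies $\operatorname{Var}_\nu f\le\int\Gamma(f)\,d\nu$.

Since $\nabla\psi$ and $H$ are bounded, integration by parts gives
$$\int H\,d\nu=\int\nabla\psi\,\nabla\psi^T\,d\nu=\Sigma. \tag{5}$$

### 4.2 Third Derivatives

Subscripts on $\psi$ denote partial derivatives. Define
$$q=\sum_k\operatorname{tr}\left(H^{-1}(\partial_kH)H^{-1}(\partial_kH)\right).$$
This sum, like the other full contractions below, is unchanged by a rotation of co-ordinates. At any given point we may therefore suppose that $H=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. At that point
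$$q=\sum_{i,j,k}\frac{\psi_{ijk}^2}{\lambda_i\lambda_j},\qquad\partial_k\,f(H)_{ij}=\frac{f(\lambda_i)-f(\lambda_j)}{\lambda_i-\lambda_j}\,\psi_{ijk}. \tag{6}$$
The second formula is the usual derivative of a matrix function, with the quotient read as $f'(\lambda_i)$ when $\lambda_i=\lambda_j$.

**Lemma 4** *For a regular log-concave prior, $L\psi_k=-\psi_k$ for each $k$, and $\int q\,d\nu\le\operatorname{tr}\Sigma$.*

**Proof** Differentiating (4) in $z_k$ gives the first assertion, which is also noted by Klartag (2014). Differentiating again in $z_k$ and summing over $k$ gives
$$L(\operatorname{tr}H)+\operatorname{tr}H=q+\operatorname{tr}\left(H\,\nabla^2V(\nabla\psi)\,H\right)\ge q, \tag{7}$$
because $V$ is convex.

To integrate (7) we construct cut-off functions. The function $L\psi=N-\langle\nabla V(\nabla\psi),\nabla\psi\rangle$ is bounded. Let $\zeta$ be smooth with $-1\le\zeta'\le0$, with $\zeta'=-1$ on $(-\infty,2n]$ and with $\zeta=0$ on $[2n+1,\infty)$. By (b),
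$$\int_{\{\psi\le2n\}}\Gamma(\psi)\,d\nu\le-\int\Gamma(\zeta(\psi),\psi)\,d\nu=\int\zeta(\psi)L\psi\,d\nu=O(n).$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. The function $\chi_n=\chi(\psi/n)$ has compact support, and
$$L\chi_n=n^{-1}\chi'(\psi/n)L\psi+n^{-2}\chi''(\psi/n)\Gamma(\psi).$$
Hence $\int|L\chi_n|\,d\nu=O(1/n)$. By (7),
$$\int\chi_nq\,d\nu\le\int(\chi_n+L\chi_n)\operatorname{tr}H\,d\nu.$$
Since $H$ is bounded, the right hand side tends to $\operatorname{tr}\Sigma$. Fatou's lemma completes the proof. ■

### 4.3 The Square Root of the Hessian

By (5) and concavity, $\int\operatorname{tr}H^{1/2}d\nu\le\operatorname{tr}\Sigma^{1/2}$. The next result shows that log-concavity nearly reverses this inequality.

**Theorem 5** *For every regular log-concave prior on $\mathbb R^N$,*
$$\int\operatorname{tr}H^{1/2}\,d\nu\ \ge\ \frac{\sqrt3}{2}\operatorname{tr}\Sigma^{1/2}.$$

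**Proof** Put $Z=H^{1/2}$. By (6) and the symmetry of $\psi_{ijk}$,
$$\sum_{i,j}\Gamma(Z_{ij})=\sum_{i,j,k}\frac{\psi_{ijk}^2}{\lambda_k(\sqrt{\lambda_i}+\sqrt{\lambda_j})^2}\le\sum_{i,j,k}\frac{\psi_{ijk}^2}{8\lambda_k}\left(\frac1{\lambda_i}+\frac1{\lambda_j}\right)=\frac q4 .$$
Apply (c) to each entry of $Z$ and sum. Since $\|Z\|_F^2=\operatorname{tr}H$, Lemma 4 gives
$$\operatorname{tr}\Sigma-\Big\|\int Z\,d\nu\Big\|_F^2\le\tfrac14\operatorname{tr}\Sigma. \tag{8}$$

This controls a Frobenius norm, which is insensitive to the small eigenvalues of $\Sigma$. To reach the trace we apply it in other co-ordinates. For positive definite $\Lambda$, the image of $\mu$ under $u\mapsto\Lambda u$ is regular. Its potential in (a) is $\psi(\Lambda z)-\log\det\Lambda$, so its Hessian is distributed as $\Lambda H\Lambda$. Defining
$$\Phi(\Lambda)=\int(\Lambda H\Lambda)^{1/2}\,d\nu,$$
we obtain from (8) that
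$$\|\Phi(\Lambda)\|_F\ge\frac{\sqrt3}{2}\,\|\Lambda\Sigma^{1/2}\|_F\qquad\text{for every }\Lambda>0. \tag{9}$$

We claim that some $\Lambda>0$ satisfies $\Phi(\Lambda)=\Lambda^{-1}$. Let $a_0>0$ and $a_1<\infty$ be the means under $\nu$ of the smallest and largest eigenvalues of $Z$. The matrix square root is order preserving, so $a_0\Lambda\le\Phi(\Lambda)\le a_1\Lambda$. Hence
$$a_0\Lambda^2\le\Lambda^{1/2}\Phi(\Lambda)\Lambda^{1/2}\le a_1\Lambda^2.$$
The inverse square root is order reversing. It follows that the continuous map
$$\Lambda\mapsto\Lambda^{1/2}\left(\Lambda^{1/2}\Phi(\Lambda)\Lambda^{1/2}\right)^{-1/2}\Lambda^{1/2}$$
takes all its values in the compact convex set $\{a_1^{-1/2}I\le\Lambda\le a_0^{-1/2}I\}$. By Brouwer's theorem it has a fixed point. At that point $\Lambda^{1/2}\Phi(\Lambda)\Lambda^{1/2}=I$, which proves the claim.

Fix this $\Lambda$. By the polar decomposition, $(\Lambda H\Lambda)^{1/2}=\Lambda ZO$ for an orthogonal matrix $O$ depending on $z$. Thus
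$$\operatorname{tr}\left(\Lambda^{-1}(\Lambda H\Lambda)^{1/2}\right)=\operatorname{tr}(ZO)\le\operatorname{tr}Z.$$
Integrate, and then use $\Phi(\Lambda)=\Lambda^{-1}$, (9) and the Cauchy–Schwarz inequality:
$$\int\operatorname{tr}Z\,d\nu\ge\operatorname{tr}\left(\Lambda^{-1}\Phi(\Lambda)\right)=\|\Lambda^{-1}\|_F\|\Phi(\Lambda)\|_F\ge\frac{\sqrt3}{2}\|\Lambda^{-1}\|_F\|\Lambda\Sigma^{1/2}\|_F\ge\frac{\sqrt3}{2}\operatorname{tr}\Sigma^{1/2}.$$
This completes the proof. ■

## 5. A Target That Is Hard to Track

In this section an admissible target is built from the moment map, and two opposing estimates are proved for its posterior distribution. An accurate posterior must have large Fisher information. A large Fisher information means that information is lost quickly, and noisy data can replace it only slowly.

### 5.1 The Target

Let $(z_t)$ be the stationary diffusion of (b), and let $P_t$ be its semigroup. Put $U_t=\nabla\psi(z_t)$, which has distribution $\mu$. By Lemma 4 and Itô's formula, $e^tU_t$ is a local martingale. It is bounded on finite time intervals, so it is a martingale. With $\delta=-\log(1-\varepsilon)\ge\varepsilon$, the sequence
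$$u_k=U_{k\delta} \tag{10}$$
is therefore stationary and admissible.

### 5.2 Accuracy Requires Fisher Information

For a smooth positive probability density $\rho$ with respect to $\nu$, define its Fisher information by
$$J(\rho)=\int\frac{\Gamma(\rho)}{\rho}\,d\nu.$$
The following inequality is of Cramér–Rao type. The parameter $r$ regularizes the small eigenvalues of $H$.

**Lemma 6** *Let the prior be regular and log-concave, and let $r>0$. There are a bounded function $m\ge0$ and a vector field $b$, with*
$$\int m\,d\nu\ge\frac{\sqrt3}{2}T-Nr,\qquad\int|b|^2d\nu\le N+\frac{\operatorname{tr}\Sigma}{4r^2}, \tag{11}$$
*such that for every bounded smooth positive density $\rho$ and every $w\in\mathbb R^N$,*
$$\int m\rho\,d\nu\le\left(\int|\nabla\psi-w|^2\rho\,d\nu\right)^{1/2}\left[J(\rho)^{1/2}+\left(\int|b|^2\rho\,d\nu\right)^{1/2}\right]. \tag{12}$$

**Proof** For a vector field $v$ write $\operatorname{div}_\nu v=\operatorname{div}v-\langle\nabla\psi,v\rangle$. This has integral zero under $\nu$ when $v$ has compact support. Let $M=(H+r^2I)^{-1/2}$, with columns $v^1,\dots,v^N$, and set
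$$m=\operatorname{tr}(HM),\qquad b_j=\operatorname{div}_\nu v^j.$$
Since $\lambda/\sqrt{\lambda+r^2}\ge\lambda/(\sqrt\lambda+r)\ge\sqrt\lambda-r$, the first bound in (11) follows from Theorem 5.

For the second bound put $p_i=\sqrt{\lambda_i+r^2}$. Since $p_i\ge r$ and $p_i^2\ge\lambda_i$, (6) gives
$$\sum_{i,j,k}(\partial_kM_{ij})^2=\sum_{i,j,k}\frac{\psi_{ijk}^2}{p_i^2p_j^2(p_i+p_j)^2}\le\frac q{4r^2}. \tag{13}$$
One has $\partial_k\operatorname{div}_\nu v=\operatorname{div}_\nu(\partial_kv)-(Hv)_k$. For compactly supported $v$, two integrations by parts therefore give
$$\int(\operatorname{div}_\nu v)^2d\nu=\int\left(\langle Hv,v\rangle+\operatorname{tr}\left((Dv)^2\right)\right)d\nu\le\int\left(\langle Hv,v\rangle+\|Dv\|_F^2\right)d\nu.$$
Apply this to $\xi_nv^j$, where $\xi_n(z)=\chi(|z|/n)$ and $\chi$ is as in Lemma 4. Each $v^j$ is bounded, and $Dv^j\in L^2(\nu)$ by (13) and Lemma 4. Fatou's lemma thus gives the same inequality for $v^j$. Summing over $j$ and using $\operatorname{tr}(HM^2)\le N$ proves the second bound in (11).

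Finally,
$$\operatorname{div}_\nu\big(\rho\,M(\nabla\psi-w)\big)=m\rho+\langle\nabla\psi-w,\ \rho\,b+M\nabla\rho\rangle.$$
Since $M^2\le H^{-1}$, one has $|M\nabla\rho|^2\le\Gamma(\rho)$. We may assume $J(\rho)<\infty$, and then the right hand side is integrable. Its integral is zero, because the vector field on the left is bounded and can be cut off by $\xi_n$ with error $O(1/n)$. The Cauchy–Schwarz inequality gives (12). ■

### 5.3 The Supply of Information

For the target (10), let $\hat u_k=E[u_k\mid S_{k-1}]$ and $\hat d_k=E|u_k-\hat u_k|^2$. No algorithm has error below $\hat d_k$ at time $k$.

Let $\rho_k$ be the conditional density of $z_{k\delta}$ given $S_k$, with respect to $\nu$. By the Markov property and reversibility, $P_t\rho_k$ is the conditional density of $z_{k\delta+t}$ given $S_k$. It is smooth for $t>0$ by parabolic regularity. Because $K$ is bounded, each Gaussian likelihood is bounded above and away from zero. By induction the same holds for $\rho_k$ and $P_t\rho_k$, with bounds depending on the data.

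**Lemma 7** *For the target (10) and every $n\ge2$,*
$$\sum_{k=1}^{n-1}\int_0^\delta EJ(P_t\rho_k)\,dt\le\frac1{2\sigma^2}\sum_{k=1}^{n-1}\hat d_k. \tag{14}$$
*Moreover, for $0\le t\le\delta$,*
$$E\left|U_{k\delta+t}-E[U_{k\delta+t}\mid S_k]\right|^2\le e^{2\delta}\hat d_{k+1}. \tag{15}$$

**Proof** Consider the mutual informations $I_k^-=I(z_{k\delta};S_{k-1})$ and $I_k^+=I(z_{k\delta};S_k)$. The input $x_k$ is independent of $(z_{k\delta},S_{k-1})$, so the chain rule gives
$$I_k^+=I_k^-+I(z_{k\delta};y_k\mid S_{k-1},x_k).$$
The last term is the mean relative entropy of $\mathcal N(\langle u_k,x_k\rangle,\sigma^2)$ with respect to the conditional distribution of $y_k$ given $(S_{k-1},x_k)$. It can only increase if that distribution is replaced by $\mathcal N(\langle\hat u_k,x_k\rangle,\sigma^2)$. Hence
$$I_k^+\le I_k^-+\frac{E\langle u_k-\hat u_k,x_k\rangle^2}{2\sigma^2}=I_k^-+\frac{\hat d_k}{2\sigma^2}.$$

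For a density $\rho$ bounded above and away from zero, de Bruijn's identity (Bakry et al., 2014, Section 5.2) states that
$$\int\rho\log\rho\,d\nu=\int P_\delta\rho\,\log P_\delta\rho\,d\nu+\int_0^\delta J(P_t\rho)\,dt.$$
Taking $\rho=\rho_k$ and averaging over the data gives
$$I_k^+=I_{k+1}^-+\int_0^\delta EJ(P_t\rho_k)\,dt.$$
Since $I_1^-=0$, all these quantities are finite by induction. Summing over $k$ and using $I_n^-\ge0$ gives (14).

By the martingale property,
$$U_{k\delta+t}-E[U_{k\delta+t}\mid S_k]=e^{\delta-t}\,E[u_{k+1}-\hat u_{k+1}\mid S_k,z_{k\delta+t}].$$
Jensen's inequality gives (15). ■

## 6. Comparing Arbitrary Learning Algorithms with LMS

In this section Lemmas 6 and 7 are combined to give the lower bound, and the regularity assumption is removed.

**Theorem 8** *Consider the problem of Section 2 with any log-concave prior on $\mathbb R^N$ and any $0<\varepsilon<1$. Put*
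$$\kappa=\frac{\sqrt N\,(D_*\operatorname{tr}\Sigma)^{1/4}}{T}.$$
*There is a stationary admissible target such that every learning algorithm, even one that knows the law of this target, satisfies*
$$\boxed{\ \sum_{k=1}^nE|u_k-w_k|^2\ \ge\ (n-1)\left(\frac{\sqrt3}{2}-2\kappa-\varepsilon\right)D_*\ } \tag{16}$$
*for all $n\ge2$. For a fixed prior and noise level $\kappa=O(\varepsilon^{1/8})$. If $\Sigma=I$ then $\kappa=(2\sigma^2\varepsilon)^{1/8}$ in every dimension.*

**Proof** Suppose first that the prior is regular, and use the target (10). It suffices to bound
$$D=\frac1{n-1}\sum_{k=1}^n\hat d_k$$
from below, and we may assume $D\le D_*$.

Apply (12) with $\rho=P_t\rho_k$ and $w=E[U_{k\delta+t}\mid S_k]$. Average over the data, over $t\in(0,\delta)$ and over $k=1,\dots,n-1$. The posterior distributions average to $\nu$, so the integrals of $m\rho$ and $|b|^2\rho$ average to those in (11). By (14) the average of $J(\rho)$ is at most $D/(2\sigma^2\delta)$. By (15) the average of $\int|\nabla\psi-w|^2\rho\,d\nu$ is at most $e^{2\delta}D$. The Cauchy–Schwarz inequality now gives
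$$\frac{\sqrt3}{2}T-Nr\le e^\delta\sqrt D\left(\sqrt{\frac D{2\sigma^2\delta}}+\sqrt N+\frac{\sqrt{\operatorname{tr}\Sigma}}{2r}\right).$$
Multiply by $e^{-\delta}/T=(1-\varepsilon)/T$. Since $\delta\ge\varepsilon$ and $D\le D_*$,
$$\frac D{D_*}\ge\frac{\sqrt3}{2}-\varepsilon-\frac1T\left(Nr+\frac{\sqrt{D_*\operatorname{tr}\Sigma}}{2r}\right)-\frac{\sqrt{ND_*}}T.$$
The choice $r^2=\sqrt{D_*\operatorname{tr}\Sigma}/(2N)$ makes the third term on the right equal to $-\sqrt2\kappa$. Also $\sqrt{ND_*}/T\le\kappa^2$, because $T^2\le N\operatorname{tr}\Sigma$. If $\kappa\le1/2$ then $\sqrt2\kappa+\kappa^2\le2\kappa$, and (16) follows. If $\kappa>1/2$ then (16) is trivial.

Now let $\mu$ be any centred log-concave prior. Form $\mu_j$ by convolving $\mu$ with $\mathcal N(0,I/j)$, conditioning on the ball of radius $j$, and recentring. These priors are regular and log-concave. They converge to $\mu$ weakly and with their second moments. In particular $|u|^2$ is uniformly integrable under the $\mu_j$, and the right hand side of (16) for $\mu_j$ converges to that for $\mu$.

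The laws of the corresponding sequences (10) are tight on $(\mathbb R^N)^{\mathbb N}$. Pass to a weakly convergent subsequence. The limit is stationary with marginal $\mu$. For bounded continuous $f$, the identity
$$E\left[(u_{k+1}-(1-\varepsilon)u_k)\,f(u_1,\dots,u_k)\right]=0$$
passes to the limit by uniform integrability. The limit is therefore admissible.

Fix an algorithm with bounded estimates. The distribution of $S_n$ given $(u_1,\dots,u_n)$ is continuous in total variation, because the noise is Gaussian. The conditional expectation of $\sum_{k\le n}|u_k-w_k|^2$ is thus a continuous function of $(u_1,\dots,u_n)$, with at most quadratic growth. Its mean converges along the subsequence, so (16) holds for the limit.

For a general algorithm with finite error, replace $w_k$ by zero whenever $|w_k|>\ell$. The squared error of the new estimate is at most $|u_k-w_k|^2+|u_k|^2$. Letting $\ell\to\infty$ and using dominated convergence completes the proof. ■

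**Corollary 9** *Suppose that the prior is log-concave and $E|x_k|^4<\infty$. Then*
$$\frac{\sqrt3}{2}\le\liminf_{\varepsilon\to0}\frac{\mathcal R(\varepsilon)}{D_*}\le\limsup_{\varepsilon\to0}\frac{\mathcal R(\varepsilon)}{D_*}\le1.$$
*Moreover, each link function algorithm of Lemma 3 has long-run error at least $(\frac{\sqrt3}{2}-o(1))D_*$ on every admissible target.*

**Proof** The first assertion follows from Theorem 8 and from Lemma 3 with $G=\Sigma^{-1/2}$. For the second, apply Lemma 3 to the targets of Theorem 8. This shows that $\sqrt{AB}\ge\frac{\sqrt3}{2}T$. The leading term in Lemma 3 is the same for all admissible targets. ■

**Remark 10** *For general algorithms the lower bound is a worst case statement over admissible targets. For the link function algorithms of Lemma 3 it holds target by target. In particular it holds when the true weight vector is constant for long periods and is occasionally redrawn from the prior.*

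## 7. Examples

In this section two families of priors are examined. The first shows that the constant in Theorem 8 is nearly the best possible. The second shows that log-concavity cannot be dropped. We assume $E|x_k|^4<\infty$. Both examples use a diagonal metric $G(w)=\operatorname{diag}(g(w^1),\dots,g(w^N))$, whose link function acts on each co-ordinate by $f(t)=\int_0^tg$.

### 7.1 Exponential Product Distribution

**Proposition 11** *If the co-ordinates of the prior are independent with density $e^{-t}$ on $t>0$, then*
$$\limsup_{\varepsilon\to0}\frac{\mathcal R(\varepsilon)}{D_*}\le\frac{\sqrt\pi}{2}.$$
*Hence in no dimension can $\sqrt3/2$ in Theorem 8 be replaced by a constant greater than $\sqrt\pi/2$.*

**Proof** Here $T=N$. For $h>1$ take $g(t)=(\min\{\max\{t,1/h\},h\})^{-1/2}$, which meets the conditions of Section 3. Integration by parts gives
$$A=N\int_0^\infty(t-1)f(t)e^{-t}dt=N\int_0^\infty t\,g(t)e^{-t}dt,\qquad B=N\int_0^\infty\frac{e^{-t}}{g(t)}\,dt.$$
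As $h\to\infty$, both converge to $N\int_0^\infty\sqrt t\,e^{-t}dt=N\sqrt\pi/2$. Lemma 3 gives the result. ■

The limiting metric $g(t)=t^{-1/2}$ is the one that underlies the algorithm EG($\alpha$) of Mahony and Williamson (2001), with $\alpha=1/4$.

### 7.2 Sparse Product Distribution

**Proposition 12** *Let $0<p\le1$, and let the co-ordinates of the prior be independent. Suppose that each is zero with probability $1-p$ and is otherwise drawn from a log-concave density with mean zero and variance one. Then*
$$\frac{\sqrt3}{2}\sqrt p\le\liminf_{\varepsilon\to0}\frac{\mathcal R(\varepsilon)}{D_*}\le\limsup_{\varepsilon\to0}\frac{\mathcal R(\varepsilon)}{D_*}\le\sqrt p.$$

**Proof** Here $T=N\sqrt p$. For the upper bound take $g(t)=1+\max\{h-h^3|t|,0\}$. Then $g\ge1$, $g(0)>h$ and $|f(t)-t|\le1/h$. Hence $A$ and $B$ are both at most $N(p+1/h)$. Apply Lemma 3 and let $h\to\infty$.

For the lower bound, draw the set of non-zero co-ordinates once and reveal it to the learner. If it has $N'$ elements, use on these co-ordinates the target of Theorem 8 in dimension $N'$. The resulting sequence is admissible. Given the active input co-ordinates, the remaining ones serve only to randomize the algorithm. The long-run error given the set is therefore at least
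$$\sigma\sqrt{2\varepsilon}\,N'\left(\frac{\sqrt3}{2}-2(2\sigma^2\varepsilon)^{1/8}-\varepsilon\right).$$
Since $EN'=Np$, the result follows. ■

The results are collected in Table 1.

| Prior | Lower bound | Upper bound |
|---|---|---|
| Any log-concave prior | $\sqrt3/2\approx0.866$ | $1$ |
| Exponential product | $\sqrt3/2\approx0.866$ | $\sqrt\pi/2\approx0.886$ |
| Sparse product of Proposition 12 | $\sqrt{3p}/2$ | $\sqrt p$ |

Table 1: Bounds on the ratio of the minimax error to that of the best constant metric, as $\varepsilon\to0$.

## 8. Conclusions

We have bounded the value of prior knowledge for tracking a slowly varying autoregressive target from iid inputs in Gaussian noise. If the prior is log-concave, no algorithm reduces the worst case excess error of the best constant metric by more than 13.4% in the limit of slow drift. For an exponential prior a diagonal metric reduces it by more than 11.3%.

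Large worst case gains therefore require a prior that is not log-concave. This is consistent with the simulations of Mahony and Williamson (2001). There the algorithm designed from the log-concave $\exp(\alpha)$ prior was tested on targets with about 99.5% of their entries equal to zero.

We have not determined the best constant, which lies between $\sqrt3/2$ and $\sqrt\pi/2$. A proof of Theorem 5 with $\sqrt\pi/2$ would close the gap, since the rest of the argument loses nothing as $\varepsilon\to0$. Another open direction is to find the corresponding bound for heavy tailed priors.
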